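# Solution Selection by Accelerated Primal-Dual Mirror Dynamics: A Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper investigates which solution the accelerated primal-dual mirror dynamical approach (APDMD) of Zhao, Liao, He and Li selects when a constrained convex problem has many. Mirror descent selects the solution with the least Bregman divergence from the initial point. We show that, among smooth nondegenerate mirror maps, APDMD always does so only for the quadratic ones. Nevertheless, up to explicit initialization terms, the divergence it attains is at most three times the least one. This holds for every mirror map, every $\alpha\ge2$ and every penalty parameter, for analytic convex objectives on polyhedral sets and more generally. The proof uses a virial identity. The constant three is optimal, as shown by two agents who agree on a ratio of elliptic integrals instead of their geometric mean. Moreover, with the entropy and a vanishing initial point, APDMD minimizes the $\ell_1$ norm within a factor of three, which is again optimal. Finally, friction restores exact selection for a modified divergence.

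**Keywords:** accelerated mirror dynamics, primal-dual methods, implicit bias, virial theorem, distributed consensus, sparse recovery

## 1 Introduction

### 1.1 Problem statement

Consider the convex problem
$$\min f(x),\quad \text{s.t. } Ax=b,\ x\in\mathcal X, \tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is closed and convex, and let $S$ be its solution set. The APDMD of Zhao et al. (2022) is
$$\begin{cases}
\dot x=\frac\alpha t\left(\nabla\psi^*(u)-x\right), & \dot u=-\frac t\alpha\left(\nabla f(x)+\beta A^T(Ax-b)+A^Tv\right),\\[2pt]
\dot\lambda=\frac\alpha t(v-\lambda), & \dot v=\frac t\alpha\left(A\nabla\psi^*(u)-b\right).
\end{cases}\tag{2}$$
Here $t\ge t_0>0$, $\alpha\ge2$, $\beta\ge0$, and the initial values satisfy $x_0=\nabla\psi^*(u_0)$. The Bregman divergence from the initial point is
$$R(x)=\psi(x)-\psi(x_0)-\langle u_0,x-x_0\rangle .$$
Let $x^\dagger$ be a minimizer of $R$ on $S$, that is, a Bregman projection of $x_0$.

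In underdetermined systems and in consensus problems $S$ is large, and convergence rates do not say which of its points is approached. We ask whether APDMD selects $x^\dagger$ and, if it does not, how much worse its choice can be.

### 1.2 Historical presentation

Su et al. (2016) described Nesterov's method by a differential equation, and Krichene et al. (2015) gave its mirror version. Zeng et al. (2019) introduced Euclidean primal-dual versions. Convergence of their trajectories was proved by Boţ and Nguyen (2021) and, under weaker hypotheses, by He et al. (2026). Zhao et al. (2022) combined the two constructions in (2) and bounded the primal-dual gap by $O(1/t^2)$. Later, Li et al. (2024) treated bilinear saddle problems, and Chang and Mesbahi (2026) derived such flows, with optional friction, from a variational principle. Selection of a minimum-norm solution has been obtained by adding a Tikhonov term; see Li and Xiao (2026).

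For mirror descent, selection is well understood. Alvarez et al. (2004) identified the limit as $x^\dagger$ for linear programs. Gunasekar et al. (2018), the closest earlier work, did so for underdetermined linear models. They also showed that this survives momentum in the dual variable and can fail with momentum in the primal variable. Small initializations lead to minimal $\ell_1$ norm (Woodworth et al., 2020).

These results rest on one observation: $u$ stays in an affine space on which a solution of the form $\nabla\psi^*(u)$ must be $x^\dagger$. For APDMD, $u$ stays in the same space, but it need not settle. Saddle flows of this kind are Hamiltonian (Bailey and Piliouras, 2019), and $x(t)$ is only an average of the oscillating point $\nabla\psi^*(u)$. We know of no earlier estimate of the resulting selection error. Our contributions are as follows.

- We prove $\limsup R(x(t))\le 3R(x^\dagger)$, up to explicit terms in the initial values (Theorem 4). The constant does not depend on the dimension, the mirror map or the parameters. The bound also applies to distributed consensus (Corollary 8).
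- We show that the constant is optimal for every $\alpha,\beta,t_0$ (Theorem 6), and that only quadratic mirror maps always select $x^\dagger$ (Theorem 7). Friction restores exact selection (Theorem 9).
- For the entropy with small initialization, we obtain the factor three for the $\ell_1$ norm (Corollary 10). For $\beta=0$ it is approached with two equations in three unknowns (Theorem 11).

The paper is organized as follows. Section 2 gives preliminaries. Section 3 proves the selection bound and its sharpness. Section 4 treats sparse recovery, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Saddle points

Let $f$ be convex and $C^1$ on $\mathbb R^n$. Put
$$G(x)=f(x)-f(x^\dagger)-\langle\nabla f(x^\dagger),x-x^\dagger\rangle+\tfrac\beta2\|Ax-b\|^2,\qquad \nu_\lambda=\nabla f(x^\dagger)+A^T\lambda .$$
The function $G$ is convex and nonnegative on $\mathbb R^n$, and $G(x^\dagger)=0$. The set of Lagrange multipliers of (1) is
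$$\Lambda=\{\lambda:\ \langle\nu_\lambda,y-x^\dagger\rangle\ge0\ \text{ for all }y\in\mathcal X\}.$$

### 2.2 Bregman divergence

As in Zhao et al. (2022), $\psi$ is closed, convex, essentially strictly convex and cofinite, with $\operatorname{dom}\psi=\mathcal X$. Then $\psi^*$ is finite and $C^1$, $\nabla\psi^*$ takes values in $\mathcal X$, and $\psi$ grows superlinearly (Rockafellar, 1970). Let
$$D(y,u)=\psi(y)+\psi^*(u)-\langle u,y\rangle\ge0 .$$
It vanishes exactly when $y=\nabla\psi^*(u)$, and $R=D(\cdot,u_0)$. Expanding the definitions gives
$$R(y)-D(y,u)=R(x^\dagger)-D(x^\dagger,u)+\langle u-u_0,y-x^\dagger\rangle . \tag{3}$$

### 2.3 Weighted averages

For $\gamma>0$ and $s\ge s_0>0$, let $M_\gamma[g](s)=s^{-\gamma}\int_{s_0}^s\gamma\sigma^{\gamma-1}g(\sigma)\,d\sigma$.

**Lemma 1.** *(I) If $\frac1s\int_{s_0}^sg\to c$, then $M_\gamma[g]\to c$. (II) If $g$ is integrable on $[s_0,\infty)$, then $M_\gamma[\sigma g]\to0$.*

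**Proof.** For (I), integration by parts gives $M_\gamma[g]\to\gamma c-(\gamma-1)c$. For (II), apply dominated convergence to $\gamma\int_{s_0}^s(\sigma/s)^\gamma g\,d\sigma$. ∎

### 2.4 Polyhedral cones

**Lemma 2.** *Let $P$ be the orthogonal projection onto a subspace $W$, and let $d_1,\dots,d_k\in\mathbb R^n$. There is $c>0$ with the following property. If $w\in W$, $C\ge0$ and $\langle w,d_j\rangle\le C$ for all $j$, then $\langle w,d\rangle\le cC\|Pd\|$ for all $d\in\operatorname{cone}(d_1,\dots,d_k)$.*

**Proof.** By Carathéodory's theorem, $Pd$ is a nonnegative combination of linearly independent vectors $Pd_j$. There are finitely many such families, so the coefficients sum to at most $c\|Pd\|$. Now use $\langle w,d\rangle=\langle w,Pd\rangle$. ∎

## 3 Solution selection for problem (1) in the smooth case

**Assumption 1.**

1. The function $f$ is convex and $C^1$ on $\mathbb R^n$, and $S$ and $\Lambda$ are nonempty.
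2. The function $\psi$ is as in Section 2.2.
3. $\langle\nabla f(x),x^*-x^{**}\rangle=0$ for all $x\in\mathcal X$ and $x^*,x^{**}\in S$.
4. The cone generated by $\mathcal X-x^\circ$ is polyhedral for some $x^\circ\in S$.

Item 3 is the structure behind the projection theorems for mirror descent. It holds for $f(x)=g(Bx)+c^Tx$ with $g$ strictly convex. It also holds for every real-analytic convex $f$. Indeed, such a function is constant on the line through two solutions, and then by convexity on every parallel line. Item 4 holds if $\mathcal X$ is polyhedral, or if $S$ meets the relative interior of $\mathcal X$.

Let $W$ be the span of $\nabla f(\mathcal X)$ and the range of $A^T$, and let $P$ be the orthogonal projection onto $W$. Item 3 says that $S-S\subset W^\perp$. Throughout, a trajectory is any $C^1$ solution on $[t_0,\infty)$.

### 3.1 APDMD in rescaled time

Set $s=t^2/(2\alpha)$, $p=\alpha/2\ge1$, $z=\nabla\psi^*(u)$ and $M=M_p$. A prime denotes $d/ds$. For any vector $\lambda^*$, (2) becomes
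$$x'=\tfrac ps(z-x),\quad u'=-\nabla G(x)-\nu_{\lambda^*}-A^T(v-\lambda^*),\quad \lambda'=\tfrac ps(v-\lambda),\quad v'=A(z-x^\dagger). \tag{4}$$
In particular,
$$x(s)=(s_0/s)^px_0+M[z](s)\in\mathcal X,\qquad u(s)-u_0\in W. \tag{5}$$

### 3.2 Interpretation of the constant three

This paragraph is motivation only. Take $f=0$, $\beta=0$, $v_0=0$, and put $w=\int_{s_0}^sv$. Then $w$ moves as a particle in the potential $D(x^\dagger,u_0-A^Tw)$, with total energy $R(x^\dagger)$. Identity (3) gives
$$R(z)=\tfrac12\|w'\|^2-\langle w,w''\rangle .$$
By the virial theorem of Clausius (1870), for bounded motion the time average of $-\langle w,w''\rangle$ is twice the mean kinetic energy. So the average of $R(z)$ is three times the mean kinetic energy, which is at most $R(x^\dagger)$. The general proof must also handle the objective, the penalty, an unbounded $u$ and nonunique multipliers.

### 3.3 Boundedness and convergence of the multiplier

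For $\lambda^*\in\Lambda$, define
$$E(s)=\tfrac spG(x)+D(x^\dagger,u)+\tfrac12\|v-\lambda^*\|^2 .$$
This is the Lyapunov function of Zhao et al. (2022) with its term $\frac sp\langle\nu_{\lambda^*},x-x^\dagger\rangle$ removed. We also use
$$\delta=\langle\nabla G(x),x-x^\dagger\rangle-\tfrac1pG(x),\qquad \rho=\tfrac sp(Ax-b),\qquad q=v-\rho .$$
Convexity gives $\delta\ge(1-1/p)G(x)\ge0$.

**Lemma 3.** *Under Assumption 1, the following statements are true.*

*(I) $E$ decreases to a limit $E_\infty$. The functions $\delta$ and $\langle\nu_\lambda,z-x^\dagger\rangle$, $\lambda\in\Lambda$, are integrable.*

*(II) There is $C$ such that*
$$\langle u(s)-u_0,y-x^\dagger\rangle\le C\|P(y-x^\dagger)\|\qquad\text{for all } y\in\mathcal X,\ s\ge s_0. \tag{6}$$

*(III) $x,z,v,\rho$ are bounded, every cluster point of $x$ lies in $S$, $P(x-x^\dagger)\to0$, and $\nabla G(x)\to0$.*

*(IV) The means $\frac1s\int_{s_0}^sv$ and $\lambda(s)$ converge to the same $\lambda_\infty\in\Lambda$, and $q(s)$ converges.*

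**Proof.** (I) By (4), the three terms of $E$ have derivatives
$$\tfrac1pG(x)+\langle\nabla G(x),z-x\rangle,\qquad\langle z-x^\dagger,u'\rangle,\qquad\langle v-\lambda^*,A(z-x^\dagger)\rangle .$$
Their sum is
$$E'=-\delta-\langle\nu_{\lambda^*},z-x^\dagger\rangle . \tag{7}$$
Both subtracted terms are nonnegative, $E\ge0$, and $\lambda^*\in\Lambda$ is arbitrary. This proves (I).

(II) Choose generators $d_j$ of the cone in item 4 with $x^\circ+d_j\in\mathcal X$. Since $x^\circ-x^\dagger\in W^\perp$, (3) and (5) give
$$\langle u-u_0,d_j\rangle=\langle u-u_0,x^\circ+d_j-x^\dagger\rangle\le R(x^\circ+d_j)+E(s_0).$$
Apply Lemma 2 with $d=y-x^\circ$.

(III) By (3) with $y=z$ and (6), $R(z)\le R(x^\dagger)+C\|z-x^\dagger\|$. As $R$ grows superlinearly, $z$ is bounded, and so is $x$. By (I), $v$ is bounded and $G(x)=O(1/s)$. From (4), $\rho'=v'-(p-1)\rho/s$, so
$$q'=\tfrac{p-1}s(v-q). \tag{8}$$
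Thus $\|q\|\le\max\{\|q(s_0)\|,\sup\|v\|\}$, and $\rho$ is bounded. This is the known $O(1/t^2)$ feasibility rate (see Chang and Mesbahi, 2026).

By (5), (I) and Lemma 1, $\langle\nu_{\lambda^*},x-x^\dagger\rangle\to0$. A cluster point $\bar x$ therefore satisfies $A\bar x=b$, $G(\bar x)=0$ and $\langle\nu_{\lambda^*},\bar x-x^\dagger\rangle=0$. Hence $f(\bar x)=f(x^\dagger)$, so $\bar x\in S$ and $P(\bar x-x^\dagger)=0$. Since $\bar x$ minimizes $G$ on $\mathbb R^n$, also $\nabla G(\bar x)=0$.

(IV) Let $\bar v=\frac1s\int_{s_0}^sv$. By (4) and (III),
$$(u-u_0)/s=-\nabla f(x^\dagger)-A^T\bar v+o(1).$$
Dividing (6) by $s$ shows that every cluster point of $\bar v$ belongs to $\Lambda$. If $\lambda_1,\lambda_2$ are two of them, then
$$\langle\lambda_1-\lambda_2,v\rangle'=\langle\nu_{\lambda_1}-\nu_{\lambda_2},z-x^\dagger\rangle$$
is integrable. Hence $\langle\lambda_1-\lambda_2,\bar v\rangle$ converges, which forces $\lambda_1=\lambda_2$. Lemma 1 now gives $\lambda=M[v]+o(1)\to\lambda_\infty$. By (8), $q$ is constant if $p=1$, and $q=M_{p-1}[v]+o(1)\to\lambda_\infty$ if $p>1$. ∎

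### 3.4 The selection bound for APDMD

**Theorem 4.** *Suppose Assumption 1 holds, $\alpha\ge2$ and $\beta\ge0$. Then the following statements are true for every trajectory of (2).*

*(I) As $s\to\infty$,*
$$R(x(s))\le R(x^\dagger)+M\Big[\|v-\lambda_\infty\|^2+\tfrac{\sigma}{p^2}G(x)-D(x^\dagger,u)\Big](s)+o(1). \tag{9}$$

*(II) With $\lambda^*$ the multiplier nearest to $v_0$,*
$$\limsup_{t\to\infty}R(x(t))\le R(x^\dagger)+2E_\infty\le 3\min_SR+\operatorname{dist}(v_0,\Lambda)^2+\frac{2t_0^2}{\alpha^2}G(x_0). \tag{10}$$
*Every cluster point of $x(t)$ is a solution obeying the same bound.*

*(III) If $\alpha>2$ and $v(t)$ converges, then every cluster point of $x(t)$ minimizes $R$ on $S$.*

For a feasibility problem ($f=0$) started with $v_0=0$, the last two terms of (10) reduce to $\beta t_0^2\|Ax_0-b\|^2/\alpha^2$. Statement (III) covers $A=0$, which is the flow of Krichene et al. (2015). So for $\alpha>2$ the loss comes entirely from the oscillation of $v$.

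**Proof.** (I) Since $R(x_0)=0$, Jensen's inequality in (5), followed by (3) with $y=z$, gives
$$R(x(s))\le M[R(z)]\le R(x^\dagger)-M[D(x^\dagger,u)]+M[\langle u-u_0,z-x^\dagger\rangle]. \tag{11}$$
To estimate the last term, fix $T>s_0$. For $s\ge T$ let
$$\xi(s)=s^{-p}\int_T^sp\sigma^{p-1}(z-x^\dagger)\,d\sigma=x(s)-x^\dagger-(T/s)^p\big(x(T)-x^\dagger\big).$$
Then $x^\dagger+\xi\in\mathcal X$ by convexity, and $P\xi\to0$.

Let $M^T$ denote $M$ with lower limit $T$. On any continuous function, $M^T$ and $M$ differ by $o(1)$. Integrate by parts, using $\xi(T)=0$ and (4) with $\lambda_\infty$ in place of $\lambda^*$. This gives the virial identity
$$M^T[\langle u-u_0,z-x^\dagger\rangle]=\langle u-u_0,\xi\rangle+M^T\Big[\tfrac\sigma p\langle\nu_{\lambda_\infty},\xi\rangle+\tfrac\sigma p\langle\nabla G(x),\xi\rangle+\tfrac\sigma p\langle v-\lambda_\infty,A\xi\rangle\Big].$$
We estimate its four terms in order.

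First, (6) gives $\langle u-u_0,\xi\rangle\le C\|P\xi\|\to0$.

Second, since $p\ge1$ and $\lambda_\infty\in\Lambda$,
$$\tfrac\sigma p\langle\nu_{\lambda_\infty},\xi(\sigma)\rangle=\int_T^\sigma(r/\sigma)^{p-1}\langle\nu_{\lambda_\infty},z(r)-x^\dagger\rangle\,dr\le\epsilon_T,$$
where $\epsilon_T=\int_T^\infty\langle\nu_{\lambda_\infty},z-x^\dagger\rangle$.

Third, $\sigma(T/\sigma)^p$ is bounded and $\nabla G(x)\to0$. Therefore
$$\tfrac\sigma p\langle\nabla G(x),\xi\rangle=\tfrac\sigma p\delta+\tfrac\sigma{p^2}G(x)+o(1),$$
and $M[\sigma\delta]\to0$ by Lemma 1.

Fourth, since $q$ converges, there is a constant vector $c_T$ with
$$\tfrac\sigma pA\xi=v-q-(T/\sigma)^{p-1}\rho(T)=v-\lambda_\infty+c_T+o(1).$$
As $v$ is bounded and $M[v-\lambda_\infty]\to0$, this term contributes $M[\|v-\lambda_\infty\|^2]+o(1)$.

Inserting these estimates in (11) gives (9) with an extra $\epsilon_T$ on the right. The other terms of (9) do not depend on $T$, and $\epsilon_T\to0$ by Lemma 3. This proves (I).

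(II) Since $M[v]\to\lambda_\infty$,
$$M[\|v-\lambda^*\|^2]=M[\|v-\lambda_\infty\|^2]+\|\lambda_\infty-\lambda^*\|^2+o(1).$$
Also $\|v-\lambda^*\|^2+\sigma G(x)/p^2\le2E$ and $M[E]\to E_\infty$. So (9) gives the first inequality. The second follows from
$$E_\infty\le E(s_0)=\tfrac{t_0^2}{\alpha^2}G(x_0)+R(x^\dagger)+\tfrac12\|v_0-\lambda^*\|^2 .$$
The claim on cluster points follows from Lemma 3 and lower semicontinuity of $R$.

(III) For $p>1$, $G(x)\le\delta/(1-1/p)$ is integrable, so $M[\sigma G(x)]\to0$. If $v$ converges, its limit is $\lambda_\infty$. Then (9) gives $\limsup R(x)\le R(x^\dagger)$. ∎

### 3.5 Examples of the APDMD and sharpness

With one equation the limit can be computed. Suppose $\psi^*$ is $C^3$ with positive definite Hessian. Choose $u^\dagger\in\mathbb R^n$, $a\ne0$, $y_0\in\mathbb R$ and $\kappa>0$, and set
$$f=0,\quad x^\dagger=\nabla\psi^*(u^\dagger),\quad A=\kappa a^T,\quad b=Ax^\dagger,\quad u_0=u^\dagger+y_0a,\quad v_0=0. \tag{12}$$
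The map $\nabla\psi^*$ is open, so $x^\dagger$ is interior to $\mathcal X$ and Assumption 1 holds with $\lambda^*=0$. On $S$ we have $R(x)-R(x^\dagger)=D(x,u^\dagger)$, so $x^\dagger$ is indeed the unique Bregman projection.

Let $U(y)=D(x^\dagger,u^\dagger+ya)$. Then $U''>0$, $U(0)=U'(0)=0$ and $U(y_0)=R(x^\dagger)$. For $e>0$ define
$$Z(e)=\frac{\int_{U<e}\nabla\psi^*(u^\dagger+ya)\,(e-U(y))^{-1/2}\,dy}{\int_{U<e}(e-U(y))^{-1/2}\,dy},\qquad Z(0)=x^\dagger .$$
This is the time average of $z$ on the closed orbit $U(y)+v^2/2=e$ of the system
$$y'=-\kappa v,\qquad v'=\kappa U'(y). \tag{13}$$
It is continuous in $e$ and independent of $\kappa$.

**Lemma 5.** *In the setting (12), $x(t)\to Z(E_\infty)$. If $\beta=0$, then $E_\infty=R(x^\dagger)$. For every fixed $\beta\ge0$, $E_\infty\to R(x^\dagger)$ as $\kappa\to0$.*

**Proof.** Write $u=u^\dagger+ya$ and $r=Ax-b$. Then $y'=-\kappa(v+\beta r)$ and $v'=\kappa U'(y)$. By Lemma 3, $r=O(1/s)$, so $U(y)+v^2/2\to E_\infty$.

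If $E_\infty=0$, then $z\to x^\dagger$, and so $x\to x^\dagger$. Otherwise let $\Theta$ be the period of (13) at energy $E_\infty$. By Grönwall's inequality, the trajectory on $[s,s+\Theta]$ is within $o(1)$ of a solution of (13) with that energy. So the mean of $z$ on $[s,s+\Theta]$ tends to $Z(E_\infty)$. Lemma 1 and (5) give the first claim.

Here (7) reads $E'=-\beta(1-\frac1{2p})r^2$, and $E(s_0)=R(x^\dagger)+O(\beta\kappa^2)$. Hence $y,v,z,x$ are bounded uniformly for $\kappa\le1$, and by (8) so is $\rho$. Therefore $|r|\le C\min\{\kappa,1/s\}$ and $\int r^2\,ds\le2C^2\kappa$. The other claims follow. ∎

**Theorem 6.** *Let $\mathcal X=\mathbb R_+^2$, $\psi(x)=\sum_ix_i\ln x_i$, $f=0$, $A=\kappa(1,-1)$, $b=0$, $v_0=0$ and $x_0=(1,\eta)$ with $0<\eta<1$. Then $x^\dagger=(\sqrt\eta,\sqrt\eta)$, and $x(t)$ converges to a point $\bar x$. Let*
$$m(\eta)=\frac{\int_0^{\pi/2}(\cos^2\varphi+\eta\sin^2\varphi)^{1/2}\,d\varphi}{\int_0^{\pi/2}(\cos^2\varphi+\eta\sin^2\varphi)^{-1/2}\,d\varphi}.$$

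*(I) If $\beta=0$, then $\bar x=(m(\eta),m(\eta))$. For any fixed $\beta$, $\bar x$ tends to this point as $\kappa\to0$.*

*(II) For every $\alpha\ge2$, $\beta\ge0$ and $t_0>0$,*
$$\lim_{\eta\to0}\ \lim_{\kappa\to0}\ \frac{R(\bar x)}{R(x^\dagger)}=3 .$$
*The last two terms of (10) vanish as $\kappa\to0$, so neither the constant $3$ nor the coefficient $2$ of $E_\infty$ can be lowered.*

**Proof.** (I) This is (12) with $a=(1,-1)$ and $z=\sqrt\eta\,(e^y,e^{-y})$. We have $U=z_1+z_2-2\sqrt\eta$ and $R(x^\dagger)=(1-\sqrt\eta)^2$. At the energy $R(x^\dagger)$,
$$\frac{dy}{\sqrt{R(x^\dagger)-U}}=\frac{dz_1}{\sqrt{z_1(1-z_1)(z_1-\eta)}} .$$
The substitution $z_1=\cos^2\varphi+\eta\sin^2\varphi$ turns this measure into $2\,d\varphi/\sqrt{z_1}$. So the mean of $z_1$ is $m(\eta)$, and by symmetry so is that of $z_2$. Apply Lemma 5.

(II) As $\eta\to0$, the numerator of $m(\eta)$ tends to $1$, and the denominator is $\frac12\ln(16/\eta)+o(1)$. Thus $m\ln(1/\eta)\to2$, and
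$$R(m,m)=1+\eta+m\ln(1/\eta)+2m\ln m-2m\to3 .$$
Meanwhile $R(x^\dagger)\to1$. ∎

The number $m(\eta)$ is a ratio of complete elliptic integrals. It is the modified arithmetic-geometric mean of $1$ and $\eta$ studied by Adlaj (2012). For $\eta=0.01$ it is about $0.275$, whereas the Bregman projection gives $0.1$.

**Theorem 7.** *Let $n\ge2$, let $\psi^*$ be $C^3$ with positive definite Hessian, and fix $\alpha,\beta,t_0$. Then $x(t)\to x^\dagger$ for all initial values and all problems satisfying Assumption 1 if and only if $\psi^*$ is quadratic.*

**Proof.** Suppose $\psi^*$ is quadratic with Hessian $H$. Then $\mathcal X=\mathbb R^n$, $S=x^\dagger+W^\perp$, and optimality gives $x^\dagger-x_0\in HW$. By (5), $x(t)-x_0\in HW$. Since $HW\cap W^\perp=\{0\}$, the only possible cluster point is $x^\dagger$.

Conversely, suppose the selection is always exact. Letting $\kappa\to0$ in Lemma 5 and varying $y_0$ gives $Z(e)=x^\dagger$ for all $e$. Let $H=\nabla^2\psi^*(u^\dagger)$ and $\Gamma=\nabla^3\psi^*(u^\dagger)$. If $w^THa=0$, then
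$$\langle w,\nabla\psi^*(u^\dagger+ya)-x^\dagger\rangle=\tfrac12y^2\big(\Gamma(a,a,w)+o(1)\big)\qquad(y\to0).$$
Averaging over small orbits gives $\Gamma(a,a,w)=0$.

Now take $a,w$ orthonormal for $H$. Applying this conclusion to the pairs $(a,w)$, $(w,a)$ and $(a+w,a-w)$ gives $\Gamma(a,a,a)=\Gamma(w,w,w)$. Replacing $w$ by $-w$ gives $\Gamma(a,a,a)=0$. So $\Gamma=0$ at every $u^\dagger$. ∎

### 3.6 APDMD for the distributed constrained consensus problem

Consider $\min\sum_if_i(x_i)$ subject to $Lx=0$ and $x_i\in\mathcal X_i$. Here $L$ is the Laplacian of a connected undirected graph, acting blockwise. The distributed dynamics ADPDMD of Zhao et al. (2022) is exactly (2) with $A=L$, $b=0$, $\psi=\sum_i\psi_i$, zero penalty, and objective $\sum_if_i(x_i)+\frac\beta2x^TLx$. Theorem 4 therefore gives the following result.

**Corollary 8.** *Suppose the $f_i$ are real-analytic and convex, the $\mathcal X_i$ are polyhedral, each $\psi_i$ is as in Section 2.2, and a solution exists. Then ADPDMD satisfies (10), with $R$ the sum of the agents' divergences from their initial states. If all $f_i=0$ and $v_0=0$, then*
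$$\limsup_{t\to\infty}R(x(t))\le3\min_SR+\beta t_0^2\,x_0^TLx_0/\alpha^2 .$$

The minimum is attained at the Bregman barycenter of the initial states. Two entropic agents with $f_i=0$, $\beta=0$ and $v_0=0$ follow the dynamics of Theorem 6. They agree on $m(\eta)$ instead of their barycenter $\sqrt\eta$.

### 3.7 APDMD with friction

Chang and Mesbahi (2026, eq. (19)) consider a version of (2) with $-\zeta\dot x$ added to $\dot u$ and $-\zeta\dot\lambda$ added to $\dot v$.

**Theorem 9.** *Under Assumption 1, for every $\zeta>0$, this version converges to the minimizer on $S$ of $R_\zeta(x)=R(x)+\frac\zeta2\|x-x_0\|^2$.*

**Proof.** In this proof $x^\dagger$ denotes that minimizer; (3) and the computation of (7) hold for any solution. The derivative of $E+\frac\zeta2(\|x-x^\dagger\|^2+\|\lambda-\lambda^*\|^2)$ is
$$-\delta-\langle\nu_{\lambda^*},z-x^\dagger\rangle-\tfrac{\zeta p}s\big(\|z-x\|^2+\|v-\lambda\|^2\big).$$
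Hence $x,\lambda,v$ and $E$ are bounded, and $M[\|z-x\|^2]\to0$ by Lemma 1. Also $Ax-b=M[(v+\zeta\lambda)']+o(1)\to0$. As in Lemma 3(III), all cluster points of $x$ lie in $S$.

The vector $w=u-u_0+\zeta(x-x_0)$ lies in $W$. Since $x$ is bounded, the proof of (6) applies to $w$. Thus (3) gives
$$R(z)+\zeta\langle x-x_0,z-x^\dagger\rangle\le R(x^\dagger)+C\|P(z-x^\dagger)\| .$$
Use $\langle z-x_0,z-x^\dagger\rangle\ge\frac12\|z-x_0\|^2-\frac12\|x^\dagger-x_0\|^2$ to obtain
$$R_\zeta(z)\le R_\zeta(x^\dagger)+C'\big(\|P(x-x^\dagger)\|+\|z-x\|+\|z-x\|^2\big).$$
Applying $M$ and Jensen's inequality gives $\limsup R_\zeta(x)\le R_\zeta(x^\dagger)$. So every cluster point is the unique minimizer. ∎

## 4 Solution selection for problem (1) in sparse recovery

In this section $\mathcal X=\mathbb R^n_+$ and $\psi(x)=\sum_ix_i\ln x_i$.

### 4.1 The smoothing dynamics for nonnegative basis pursuit

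For $f=\|\cdot\|_1$, the smoothing dynamics SAPDMD of Zhao et al. (2022) replaces $|x_i|$ by a smooth function that agrees with it for $|x_i|>\mu(t)/2$, where $\mu(t)\le\mu_0t^{-2\alpha}$. By (5), $x_i(t)\ge(t_0/t)^\alpha x_{0,i}$. So the smoothing is never active if $\mu_0<2t_0^{2\alpha}\min_ix_{0,i}$. In that case SAPDMD is (2) for the linear objective $\mathbf 1^Tx$, and Theorem 4 applies to it.

### 4.2 APDMD with small initialization

Let $x_0=\varepsilon\mathbf 1$ with $0<\varepsilon<1$, and put $\ell=\ln(1/\varepsilon)$.

**Corollary 10.** *Suppose Assumption 1 holds. Let $N=\min_S\|x\|_1$, and let $c_0$ be the sum of the last two terms of (10), which stays bounded as $\varepsilon\to0$. Then*
$$\limsup_{t\to\infty}\|x(t)\|_1\le3N+\frac{3N\ln^+N+4n+c_0}{\ell}.$$

**Proof.** We have $R(x)=\ell\|x\|_1+\sum_i(x_i\ln x_i-x_i)+n\varepsilon$. The sum lies between $-n$ and $\|x\|_1\ln^+\|x\|_1$. Hence $\ell\|x\|_1\le R(x)+n$ and $R(x^\dagger)\le\ell N+N\ln^+N+n$. Apply (10). ∎

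For mirror descent the corresponding factor is one. For APDMD it cannot be improved.

**Theorem 11.** *Let $f=0$, $\beta=0$, $v_0=0$ and $b=(1,0)^T$. For every $\omega>0$ there are matrices $A_\varepsilon\in\mathbb R^{2\times3}$, converging as $\varepsilon\to0$, such that for all small $\varepsilon$:*

*(I) $(1,0,0)$ is the unique nonnegative solution of $A_\varepsilon x=b$ of least $\ell_1$ norm;*

*(II) $x(t)$ converges to a solution $\bar x$ with $\|\bar x\|_1\ge3-\omega$.*

**Proof.** Let $\frac12\le h<1$ and $k>1$, and take the columns
$$a_1=(1,0)^T,\qquad a_2=h^{-1}(1,-1)^T,\qquad a_3=(0,k^{-1})^T .$$
The nonnegative solutions are $(1-\theta,h\theta,k\theta)$ with $0\le\theta\le1$. Their norms are $1+\theta(h+k-1)$, which proves (I).

Put $\tau=(s-s_0)/\sqrt\ell$ and $Y=-\ell^{-1}\int_{s_0}^sv$. In this proof primes denote $d/d\tau$. Then $u=u_0+\ell A^TY$ and
$$Y''=b-\sum_ia_iz_i,\qquad z_i=e^{\ell(a_i^TY-1)},\qquad Y(0)=Y'(0)=0. \tag{14}$$
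For small $\varepsilon$ we have $\frac12\|v\|^2\le R(x^\dagger)\le R(1,0,0)\le\ell$, so $\|Y'\|\le\sqrt2$.

*Step 1: a billiard path.* Consider a particle with acceleration $b$ that reflects elastically from the three walls $a_i^TY=1$. Let $c=\sqrt{2h}$ and $d=\sqrt{2(1-h)}$, so that $d\le1\le c$.

Released at the origin, the particle hits wall 2 at time $c$ at the point $(h,0)$. Its velocity changes from $(c,0)$ to $(0,c)$. Afterwards $Y_2=c(\tau-c)$, while $Y_1$ bounces between $h$ and $1$ with period $2d$. Since $d<2c$, it does not meet wall 2 again on its way to wall 3.

For a large integer $j$, set
$$k_0=2jcd,\qquad T_0=c+2jd,\qquad J=[T_0-d/2,\,T_0+d/2],$$
and let $|k-k_0|\le cd/4$. The particle hits wall 3 at time $c+k/c$, in the interior of $J$. Throughout $J$,
$$Y_1'=\tau-T_0,\qquad Y_1<1,\qquad Y_2>\max\{1,k/2\}.$$
Every impact up to the end of $J$ is transversal and involves one wall.

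*Step 2: convergence to this path.* We claim that as $\varepsilon\to0$, the solution of (14) converges to this path up to the end of $J$, uniformly in $k$. The velocities converge away from impact times. Such limits are classical (see Rapoport et al., 2007), and we give the argument.

Away from the walls all $z_i$ are exponentially small, so it suffices to treat one impact, say on wall $i$. Put $g=a_i^TY-1$, and let $\varsigma>0$ be the incoming value of $g'$ for the billiard. In a short fixed time window the other two exponentials are $o(1)$. The tangential acceleration is then bounded, and $g''=-\|a_i\|^2e^{\ell g}+O(1)$. Hence
$$Q=\tfrac12g'^2+\|a_i\|^2e^{\ell g}/\ell$$
has bounded derivative.

Start at $g=-\gamma$ with $\gamma$ small. For a time $5\gamma/\varsigma$ we have $Q=\varsigma^2/2+O(\gamma)+o(1)$. While the second term of $Q$ is at most $\varsigma^2/4$, this gives $|g'|\ge\varsigma/2$. While it is larger, $g''\le-\ell\varsigma^2/4+O(1)$, and this phase lasts only $O(1/\ell)$ because $g'$ is bounded. The threshold between the two phases is at $g=o(1)$.

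So $g$ rises, turns once, and returns to $-\gamma$ within time $4\gamma/\varsigma+o(1)$, with $g'=-\varsigma+O(\gamma)+o(1)$. Letting $\varepsilon\to0$ and then $\gamma\to0$ gives the reflection law. Induction over the impacts proves the claim.

*Step 3: an exactly periodic solution.* On $J$, $z_1$ and $z_2$ tend to zero uniformly. Since $Y_1''=1-z_1-z_2/h$, we get $Y_1'\to\tau-T_0$ uniformly on $J$. Also $z_2\le e^{-\ell}$ and $z_3\ge e^{-\ell/2}$ there, so
$$Y_2''=z_2/h-z_3/k<0$$
for small $\varepsilon$.

Across $J$, $Y_2'$ goes from $c+o(1)$ to $-c+o(1)$. It therefore has a unique zero $\tau_*(k)$, which is continuous in $k$ and tends uniformly to $c+k/c$. Consequently $Y_1'(\tau_*(k))\to(k-k_0)/c$ uniformly. By the intermediate value theorem there are $k_\varepsilon\to k_0$ with $Y'(\tau_*(k_\varepsilon))=0$. Let $A_\varepsilon$ be the matrix with $k=k_\varepsilon$.

By time reversal, $Y$ is even about both $0$ and $\tau_*$, so it is periodic. By (5) and Lemma 1, $x(t)$ converges to the mean $\bar x$ of $z$ on $[0,\tau_*]$.

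*Step 4: the norm of the limit.* Write $\bar x=(1-\theta,h\theta,k_\varepsilon\theta)$. Since $z_3/k_\varepsilon\ge\max\{0,-Y_2''\}$,
$$\theta=\frac1{\tau_*}\int_0^{\tau_*}\frac{z_3}{k_\varepsilon}\,d\tau\ \ge\ \frac{Y_2'(T_0-d/2)}{\tau_*}\ \longrightarrow\ \frac c{T_0}=\frac{2h}{2h+k_0}.$$
Thus
$$\liminf_{\varepsilon\to0}\|\bar x\|_1\ge1+\frac{2h(k_0+h-1)}{k_0+2h}.$$
Taking $h$ close to $1$ and then $j$ large proves (II). ∎

## 5 Conclusion

APDMD does not inherit the exact selection property of mirror descent, but it loses at most a factor of three, and this factor is optimal. We have not shown that $x(t)$ converges when there are several equations; Theorem 4 bounds all its cluster points. The $\ell_1$ example uses $\beta=0$, whereas Theorem 6 covers every $\beta$. The dynamics of Zhao et al. (2022) for extended monotropic optimization has a penalty on the multiplier and is not covered here.
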